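# When do complementary priors require tied weights?

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining away can be removed from every layer of a belief net by making the net infinitely deep and tying its weights. We ask whether the tying is necessary when the higher layers may have any number of units. For logistic nets that are either excitatory or built from replicated units, and whose higher units have at least two children each, we show that the tied net is the only solution, provided the bottom two layers satisfy an explicit condition that requires strong weights. For bounded units with infinitely many states, no condition on the weights is needed. There is a smallest net that is free of explaining away, and every other such net contains its weight matrices up to rescaling. The smallest net is finite exactly when the bottom weight matrix is series-parallel, and otherwise its weights are eventually tied. If all the units are of this kind and the bottom matrix has no series-parallel reduction, untying cannot beat the relaxation time of alternating Gibbs sampling by more than a constant factor. Examples show that tying can be avoided outside these conditions.

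## 1 Introduction

Inference in a layered belief net takes a single bottom-up pass if the units in each layer are conditionally independent given the layer below. Usually they are not, because the causes of a common effect compete to explain it. Hinton, Osindero and Teh (2006) showed that a "complementary" prior can cancel this competition, and they gave a net in which it does so at every hidden layer. The net is infinitely deep and its weight matrices are $W, W^T, W, \dots$. They offer it as one example, and they take it for granted that complementarity is lost when learning unties the weights.

We ask what other examples there are. The question concerns all of the layers at once. A complementary prior for the first hidden layer alone can always be supplied by a finite logistic net, because such nets can represent every strictly positive distribution (Smirnov, 2026), but this may simply move the explaining away upwards. Call a net *exact* if it has no explaining away in any layer. One might hope that wider layers with different weights could weaken the dependencies a little at a time until a layer of independent units is reached. The following results, none of which limits the widths of the layers, describe when this hope fails:

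1. An exact logistic net must be the infinite tied net if it is excitatory or replicated, its higher units have at least two children each, and its bottom two layers satisfy a "separation" condition. With enough replicas, the condition holds for almost every weight matrix that has both signs in each row and column.
2. For one layer this conclusion is stable. If the log posterior is uniformly close enough to a factorial one, the next layer contains a close copy of the weights. The constant is polynomial in the size of the first hidden layer.
3. If the units are bounded and those in the bottom two layers have infinitely many states, a simple matrix reduction gives the smallest possible width of every layer of an exact net. Two causes with two common effects are generically enough to force infinite depth.
4. If all of the units are bounded with infinitely many states, and the reduction removes nothing, an exact net needs as many layers as the tied net, up to a constant factor, to become decorrelated from its visible layer.

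Section 2 expresses exactness as a balance between the children and the parents of each layer. Section 3 solves the balance equation for logistic units and section 4 solves it for real-valued units. Section 5 compares exact nets with Gibbs sampling, and section 6 gives three kinds of exact net whose weights are not tied. The longer proofs are in the appendices.

## 2 Nets with no explaining away

A *unit* is specified by a finite measure $\mu$ on the real line whose support is bounded and has more than one point. When its input is $t$, its state has the distribution

$$e^{tx-A(t)}\mu(dx),\qquad A(t)=\log\int e^{tx}\mu(dx). \tag{1}$$

The function $A$ is analytic and has a bounded derivative. A logistic unit with bias $b$ has states 0 and 1 and $A(t)=\phi(b+t)$, where $\phi(t)=\log(1+e^t)$. A unit is *graded* if its support is infinite, as it is when the activity ranges over $[0,1]$.

A net has layers $X_0,X_1,\dots$, each with finitely many units, and $X_0$ is visible. Given all higher layers, the units of $X_k$ are independent and have inputs $W_kX_{k+1}$. In a finite net the top units have input zero. An infinite net is any joint distribution with these conditionals. A unit's children are the units to which it sends a nonzero weight. The net is exact if, for every $k$, the units of $X_{k+1}$ are conditionally independent given $X_k$.

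Let $p$ be the density of $X_{k+1}$ with respect to the product of its units' measures, and let $w_i$ be the rows of $W_k$. The posterior density given $X_k=x$ is proportional to $e^{x^TW_ky}\,p(y)\exp(-\sum_iA_i(w_i\cdot y))$. It is factorial exactly when the product of the last two factors has the form $\prod_j\rho_j(y_j)$. The two layers then have the joint distribution

$$e^{x^TW_ky}\prod_i\mu_i(dx_i)\prod_j\nu_j(dy_j),\qquad \nu_j=\rho_j\mu_j. \tag{2}$$

This is a *harmonium* (Welling et al., 2005), or a restricted Boltzmann machine (RBM) if the units are logistic. The measure $\nu_j$ is finite and has the same support as $\mu_j$. We write $B_j(t)=\log\int e^{ty}\nu_j(dy)$. For a logistic unit $B_j(t)$ is $\phi(c_j+t)$ plus a constant, and we call $c_j$ the recognition bias.

Eq. 2 is well known. It appears in appendix A of Hinton et al. (2006) and, for general exponential families, in Arnold and Strauss (1991). Shekhovtsov et al. (2022) use it to characterize variational autoencoders whose bound is tight, and Zhao et al. (2017) observe that the bottom layer of an ideally trained hierarchy already determines the visible distribution. These results do not say what the higher weights must be.

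Each hidden layer $X_k$ of an exact net belongs to two harmoniums. Equating the two expressions for its log density gives the *balance equation*

$$\sum_{i\in\text{layer }k-1}A_i(w_i\cdot y)\;-\sum_{l\in\text{layer }k+1}B_l(u_l\cdot y)\;=\;\sum_jf_j(y_j) \tag{3}$$

for almost every state $y$ of $X_k$. Here the $w_i$ are the rows of $W_{k-1}$, the $u_l$ are the columns of $W_k$, and the $f_j$ are functions of one variable. At the top of a finite net the second sum is empty.

Conversely, harmoniums that agree on their shared layers can be joined into a Markov chain, and the chain is an exact net. It can stop at any layer whose units are independent. The tied net is obtained by using the same harmonium, alternately one way up and the other.

## 3 Logistic nets in which the weights must be tied

For a layer of $m$ logistic units, Eq. 3 says that

$$\sum_{l=1}^{M}\phi(\lambda_l(y))-\sum_{i=1}^{n}\phi(\ell_i(y))\quad\text{is affine on }\{0,1\}^m. \tag{4}$$

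The affine functions $\ell_i$ are the generative inputs to the layer below and the $\lambda_l$ are the recognition inputs to the layer above, biases included. Since $\phi(-t)=\phi(t)-t$, the sign of each $\lambda_l$ is immaterial.

Eq. 4 is a problem of identifying an RBM from one of its marginals. Dimension counts (Cueto et al., 2010; Montúfar and Morton, 2017) give finitely many solutions for generic parameters when the number of hidden units is fixed and not too large. We need to allow every $M$, and then uniqueness is false in general, because a large collection of units can cancel each other's effects (see section 6). Two familiar kinds of net limit this cancellation.

A net is *excitatory* if all its weights are non-negative. Its biases may have either sign. Bresler et al. (2019) use a related restriction to learn the marginal distribution of an RBM, though not its weights.

A net is *replicated* if, for some $r\ge2$, every layer is divided into groups of $r$ units that share their bias, their incoming weights and their outgoing weights. These are the rate-coded units of Teh and Hinton (2001), and their weights may have either sign. By symmetry the units in a group also share a recognition bias. So in a replicated net we divide Eq. 4 by $r$ and list only one $\ell_i$ or $\lambda_l$ for each group, while $m$ still counts individual units.

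We call an affine function *admissible* if, in the excitatory case, it has no two coefficients of opposite sign or, in the replicated case, its coefficients are constant on each group.

### 3.1 Switching one unit at a time

We say that $\ell_1,\dots,\ell_n$ are *separated*, with margin $a\ge20\log(5mn)$, if for each $i$ there are two patterns $x^i,y^i\in\{0,1\}^m$ with these properties:

1. On the Hamming ball of radius 2 around either pattern, each $\ell_h$ is everywhere at least $a$ or everywhere at most $-a$.
2. The function $\ell_i$ has opposite signs at $x^i$ and $y^i$, and no other $\ell_h$ does.
3. $|\ell_i(x^i)|\le3a/2$.

So each child can be switched on its own, between two patterns at which all the children are saturated. We write $\|\cdot\|$ for the largest absolute value on $\{0,1\}^m$.

**Lemma 1.** *Let $\ell_1,\dots,\ell_n$ be separated with margin $a$, and let $\lambda_1,\dots,\lambda_M$ be any number of admissible functions. Suppose that the expression in Eq. 4 is everywhere within $\eta\le ne^{-a}$ of an affine function. Then $M\ge n$ and, after renumbering the $\lambda_l$ and changing their signs,*

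$$\|\lambda_i-\ell_i\|\le520\,m^5\eta\qquad(i=1,\dots,n). \tag{5}$$

*If $\eta=0$, none of the remaining $\lambda_l$ has two nonzero coefficients.*

The proof is in Appendix A. Near $x^i$ and $y^i$ the children contribute almost no curvature. The curvatures of the parents cannot cancel, so the parents are either saturated there or negligible even in total. The parents that switch between the two patterns must therefore have inputs that add up to roughly $\ell_i$, and property 3 leaves room for only one of them. Repeating the argument on the residual shows that, when $\eta=0$, the error is at most half of itself.

**Theorem 1.** *Consider an exact logistic net that is excitatory or replicated, and in which every unit above $X_1$ has at least two children. If the generative inputs to $X_0$ are separated, then $X_2$ exists and, after relabelling, $W_1=W_0^T$. If the recognition inputs to $X_1$ are also separated, the net is infinite and, after relabelling, it is the tied net.*

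Relabelling means permuting the units of a layer and, in the replicated case, exchanging the states 0 and 1 in some groups. In a replicated net, the condition on children only excludes units that have none.

To prove the theorem, apply Lemma 1 with $\eta=0$ to the balance at $X_1$. Each $\ell_i$ is the recognition input to a unit or group in $X_2$, and there are no other units because they would have fewer than two children. In the excitatory case no change of sign can occur, since both functions have non-negative coefficients and are not constant. So $X_2$ has the same conditional distribution given $X_1$ as $X_0$ has. The net that starts at $X_1$ is therefore an exact net whose bottom RBM is the original one turned over. If the recognition inputs to $X_1$ are separated, it satisfies both hypotheses again, and the theorem follows by induction.

Eq. 5 applies to the hybrid net produced by one step of greedy learning, in which an RBM on $X_1,X_2$ supplies the prior for a directed bottom layer. The log posterior over $X_1$ is the expression in Eq. 4, multiplied by $r$ in the replicated case, plus an affine function. Suppose the net is excitatory or replicated and the inputs to $X_0$ are separated. If the log posterior is uniformly within $\eta\le ne^{-a}$ of the logarithm of a factorial distribution, the top RBM contains a copy of every visible unit to within $520m^5\eta$, however many other units it has.

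### 3.2 Densely connected nets that are separated

Both separation hypotheses of Theorem 1 hold for the following bottom RBMs (see Appendix B).

**Replicated nets with fixed weights.** Let $W$ be the matrix of weights between groups. Suppose that each row and each column has a positive and a negative entry, and that no two rows and no two columns are proportional. Then, for any fixed biases, the RBM is separated in both directions for all sufficiently large $r$.

**Random nets.** Let $W$ be $n\times n$, let $s\ge1100(\log n)/n$, and let every bias of the RBM be $-ns/4$. Either draw the weights independently and uniformly from $[0,s]$, with no replication, or draw them from $[-s,s]$ and use $r=2$. In both cases the RBM is separated in both directions with probability tending to 1 as $n\to\infty$.

## 4 The smallest exact net for graded units

When the units are graded, Eq. 3 can be differentiated, and no assumption about the sizes or signs of the weights is needed.

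Let $R(W)$ be the matrix obtained from $W$ by deleting the rows with fewer than two nonzero entries, keeping one row from each class of proportional rows, and transposing. If no rows remain, $R(W)$ is empty.

**Theorem 2.** *Consider an exact net in which the units of $X_0$ and $X_1$ are graded. The higher layers may contain any number of bounded units, graded or not. Whenever $R^k(W_0)$ is not empty, the layer $X_{k+1}$ exists and $W_k$ contains $R^k(W_0)$ as a submatrix, up to permuting and rescaling rows and columns. Conversely, every harmonium of graded units is the bottom of an exact net that has $W_k=R^k(W_0)$ and that ends when this matrix is empty.*

The proof compares children and parents one direction at a time. Let $C$ be a set of graded units in a hidden layer, and fix the other units of that layer at points of their supports. Let $d$ be a vector indexed by $C$ that has at least two nonzero entries. Collect the terms on the left of Eq. 3 whose weights on $C$ are a nonzero multiple of $d$. Their signed sum is a function $G_d(t)$ of $t=d\cdot y_C$.

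**Lemma 2.** *$G_d$ is affine.*

Appendix C proves this by the elimination method used for the Darmois–Skitovich theorem (see Kagan et al., 1973).

The children's terms in $G_d$ add up to the log Laplace transform of a convolution of tilted and rescaled copies of their measures $\mu_i$. The same is true of the parents' terms and their measures $\nu_l$. By Lemma 2, the two convolutions agree up to a translation and a constant factor. A convolution has infinite support exactly when one of its factors does, and an empty convolution is a point mass. So *there is a graded child with direction $d$ if and only if there is a graded parent with direction $d$.*

Now suppose that $R^{k-1}(W_0)$ occurs in $W_{k-1}$ between graded units of $X_{k-1}$ and a set $C$ of graded units of $X_k$. Each row that is retained by $R$ gives a graded parent whose weights on $C$ are proportional to that row, and different rows give different parents. So $R^k(W_0)$ occurs in $W_k$, again between graded units. The first half of the theorem follows by induction.

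For the converse we use two ways of *simplifying* a harmonium:

1. Drop a unit that has at most one connection. This only changes the measure of its neighbour, if it has one.
2. Replace two units $x,x'$ in the same layer, whose weight vectors are nonzero and equal to $d$ and $cd$, by the single unit $x+cx'$ with weight vector $d$.

By Eq. 2, the remaining variables again form a harmonium, and they are graded if the original units were. Let $\tilde X_0$ be the result of applying these operations to $X_0$ for as long as possible. Generate $X_2$ from $X_1$ using the conditional distribution of $\tilde X_0$ given $X_1$. Then $(X_1,X_2)$ is a harmonium with weights $R(W_0)$, and the step can be repeated. If $\tilde X_0$ is empty, the units of $X_1$ are independent and the net ends. This completes the proof.

Call a row or column *removable* if it has at most one nonzero entry or is proportional to another. A matrix is *series-parallel* if it can be emptied by repeatedly deleting removable rows and columns (see Walter, 2021, for the binary and ternary cases). A non-empty matrix is *irreducible* if nothing in it is removable.

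The iterates $R^k(W_0)$ either become empty or eventually alternate between an irreducible matrix and its transpose. In the first case $W_0$ is series-parallel. In the second it is not, because a copy of an irreducible submatrix survives every deletion: a deleted row or column can be replaced by the one to which it was proportional. Hence *a harmonium of graded units is the bottom of a finite exact net of bounded units if and only if its weight matrix is series-parallel. Otherwise the smallest exact net is infinite and its weights are eventually tied.*

Consider a graded version of the example in Hinton et al. (2006), in which an earthquake and a truck can each make a house jump. The weight matrix has one row, so a single extra unit removes all the explaining away. Now add a second house that responds to both causes, but in a different ratio. The matrix is irreducible, and no finite number of extra bounded units is enough.

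## 5 How quickly can an exact net forget?

To generate from an infinite net, we start at a layer that is nearly independent of the visible one. In the tied net the required depth is set by the speed of alternating Gibbs sampling. Stacks of different RBMs can accelerate sampling (Fernandez-de-Cossio-Diaz et al., 2024), and Theorem 2 still allows many extra units, so it is natural to ask whether they can help while the net stays exact.

For a function $f$ of the visible layer with variance 1, let $\gamma_f=E\,\mathrm{Var}(f(X_0)\mid X_1)$. The correlation of $f$ across one full Gibbs step is $1-\gamma_f$, and $\gamma=\inf_f\gamma_f$ is the spectral gap of the sampler.

**Theorem 3.** *Consider an exact net in which all units are graded and $W_0$ is irreducible. There are affine functions $S_k$ of $X_k$, with $S_0=X_0$ and $S_1=X_1$, such that $S_{k-1}$ and $S_{k+1}$ are independent and identically distributed given $X_k$. For every $f$ as above and every $t\ge1$,*

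$$\mathrm{Corr}\big(f(X_0),f(S_{2t})\big)\ge1-2t\gamma_f. \tag{6}$$

So the maximal correlation between functions of $X_0$ and $X_{2t}$ cannot fall to $1/2$ until $t\ge1/(4\gamma)$. In the tied net it equals $(1-\gamma)^t$, which is at most $1/2$ once $t\ge(\log2)/\gamma$.

Appendix C constructs the $S_k$. Given them, each pair $(S_{2j},S_{2j+1})$ has the distribution of $(X_0,X_1)$, and Eq. 6 follows from the forward and backward martingale decomposition of Lyons and Zheng (1988), used for Markov chains by Naor et al. (2006). Put $F_j=f(S_{2j})$ and $H_j=E[F_j\mid X_{2j+1}]=E[F_{j+1}\mid X_{2j+1}]$. Then

$$F_t-F_0=\sum_{j=0}^{t-1}(F_{j+1}-H_j)-\sum_{j=0}^{t-1}(F_j-H_j). \tag{7}$$

The terms of the first sum are orthogonal by the Markov property going up the net, and those of the second are orthogonal by the Markov property going down. Each term has mean square $E\,\mathrm{Var}(F_j\mid X_{2j+1})$, which is at most $E\,\mathrm{Var}(F_j\mid S_{2j+1})=\gamma_f$. Therefore $E(F_t-F_0)^2\le4t\gamma_f$, which is Eq. 6.

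## 6 Exact nets whose weights are not tied

Three known constructions show why some restrictions are needed.

**Logistic units with mixed signs and no replication.** Bresler et al. (2019) represent any positive distribution as an RBM marginal by matching the monomials of its logarithm in decreasing order of degree. Their method works with weights in $\{0,\pm1\}$. The coefficient of $\prod_{j\in J}y_j$ in $\phi(b+\sum_{j\in J}y_j)$ is continuous in $b$ and asymptotic to $e^b(e-1)^{|J|}$ as $b\to-\infty$. Replacing one $y_j$ by $1-y_j$ reverses its sign, so several such units can give it any value. Hence every RBM is the bottom of an exact net in which $W_1$ has entries in $\{0,\pm1\}$ and the higher weights are tied to $W_1$. The layer $X_2$ may be exponentially wide.

**Excitatory units without separation.** Use states $\pm1$ and zero biases. Summing out a unit with three positive connections leaves positive pairwise couplings among its neighbours, and every triple of positive couplings arises in this way. This is the star-triangle transformation (Baxter, 1982). Take a triangular array with $q$ rows and positive couplings between adjacent units, and replace each upward-pointing triangle by a parent. The parents form an array with $q-1$ rows. Each original unit has at most three parents, which are mutually adjacent, and any two adjacent parents share a child. So summing out the original units gives a model of the same kind. This is the renormalization step of Hilhorst et al. (1979). Repeating it gives a finite, exact, excitatory pyramid with one unit at the top. For $q\ge3$ the bottom matrix contains the irreducible matrix of a cycle of length six, so Theorem 2 also fails for a binary bottom harmonium.

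**Gaussian units.** Write the covariance of a Gaussian complementary prior as $\epsilon I+UU^T$, where $\epsilon>0$ and the columns of $U$ are orthogonal, as in probabilistic PCA (Tipping and Bishop, 1999). One layer of independent standard Gaussians with weights $U$ generates this prior, and its posterior precision $I+U^TU/\epsilon$ is diagonal. So boundedness cannot simply be omitted from Theorem 2.

## 7 Conclusion

Tying the weights looks like a convenient way of constructing complementary priors. Under the conditions of Theorem 1 it is the only way. For graded units, higher layers can dispose of the series-parallel part of the weight matrix, but they must copy the rest for ever. In these settings, a learning algorithm that abandons the tied weights must accept some explaining away, and adding units does not avoid it.

The results have several limitations. Separation requires strong weights, and it uses patterns that may be very improbable under the model. We have not classified exact logistic nets with weak weights, with unreplicated weights of both signs, or with units that have only one child. Apart from the uniform bound for one layer in Eq. 5, we have only considered posteriors that are exactly factorial, so nothing here rules out untied nets whose explaining away is small on average.

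## A Proof of Lemma 1

The idea of reading a unit's weights from the difference between two linear pieces is used in reverse-engineering rectifier networks (Rolnick and Kording, 2020). Here the pieces are only approximately linear, and the errors must be bounded independently of the number of units.

### Curvature and tangents

Call two distinct coordinates *linked* if they are in the same group. In the excitatory case all pairs are linked. For a function $g$ on $\{0,1\}^m$, let $D_{jk}g(x)$ be the mixed difference $g_{11}-g_{10}-g_{01}+g_{00}$ on the square obtained by varying coordinates $j$ and $k$ of $x$. Let $\kappa_x(g)$ be the sum of these differences over linked pairs. Let $T_xg$ be the affine function that agrees with $g$ at $x$ and its $m$ neighbours. For two fixed patterns $x,y$, put

$$\kappa(g)=\kappa_x(g)+\kappa_y(g),\qquad \Delta g=T_yg-T_xg.$$

Both are linear in $g$ and vanish when $g$ is affine. An affine function that is bounded by $\epsilon$ at a pattern and its neighbours has norm at most $2m\epsilon$. We also use $\phi''(0)=1/4$ and

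$$\phi''(t+s)\ge e^{-|s|}\phi''(t),\qquad 0\le\phi(t)-\max(t,0)=\phi(-|t|)\le e^{-|t|}\le4\phi''(t). \tag{8}$$

### One parent

Let $g=\phi(\lambda)$, where $\lambda$ is admissible with coefficients $u_j$. For a linked pair, let $t_0$ be the smallest value of $\lambda$ on the square. Then

$$D_{jk}g(x)=\int_0^{|u_j|}\!\!\int_0^{|u_k|}\phi''(t_0+s+s')\,ds'\,ds\;\ge\;(1-e^{-|u_j|})(1-e^{-|u_k|})\,\phi''(t) \tag{9}$$

for every $t$ between the smallest and largest values of $\lambda$ on the square. The inequality follows from Eq. 8 because $\int_0^ue^{-|s-s_0|}ds\ge1-e^{-u}$ for $s_0\in[0,u]$. In particular, all these differences are non-negative.

Call $\lambda$ *strong* if some linked pair has $|u_j|,|u_k|\ge1/m$. Say that $\lambda$ *switches* if it is strong and has opposite signs at $x$ and $y$. If it switches, let $\lambda^*$ be whichever of $\pm\lambda$ is negative at $x$. Otherwise let $\lambda^*=0$. We claim that if $\kappa(g)<1/(32m^2)$, then

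$$\|\Delta g-\lambda^*\|\le64m^3\kappa(g),\qquad\text{and}\qquad \lambda^*(x)\le\log\big(32m^2\kappa(g)\big)\ \text{ if }\lambda\text{ switches}. \tag{10}$$

Suppose first that $\lambda$ is strong. Every coordinate $j$ with $|u_j|\ge1/m$ is then linked to another such coordinate. Since $1-e^{-1/m}\ge1/(2m)$, Eq. 9 gives $\phi''\le4m^2\kappa_x(g)$ throughout the interval between $\lambda(x)$ and the value of $\lambda$ at the $j$th neighbour of $x$. For every other coordinate this interval has length less than $1/m$. By Eq. 8, therefore, $\phi''\le8m^2\kappa_x(g)<1/4$ on all $m$ intervals, and none of them contains zero.

It follows from Eq. 8 that, at $x$ and all its neighbours, $g$ is within $32m^2\kappa_x(g)$ of $\lambda$ if $\lambda(x)>0$, and of $0$ if $\lambda(x)<0$. So $T_xg$ is within $64m^3\kappa_x(g)$ of $\lambda$ or $0$ respectively. Also $e^{-|\lambda(x)|}\le32m^2\kappa_x(g)$. The same statements hold at $y$, and together they give Eq. 10.

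Now suppose that $\lambda$ is not strong. We show that $|D_{jk}g(z)|\le e\,\kappa(g)$ for every pair $j,k$ and every $z$ on a shortest path from $x$ to $y$.

In the replicated case the largest coefficient has size $u<1/m$, so $\lambda$ varies by less than 1 and $\phi''$ varies by a factor of at most $e$ over its range. Every mixed difference has size at most $u^2\max\phi''$, while a linked pair with the largest coefficient contributes at least $u^2\min\phi''$ to $\kappa(g)$.

In the excitatory case at most one coefficient has size $1/m$ or more, and $z$ agrees with $x$ or $y$ in that coordinate. The values of $\lambda$ on a square through $z$ are therefore those on the parallel square through $x$ or $y$, shifted by less than 1. All pairs are linked, so Eqs. 8 and 9 give the bound.

If consecutive points $z,z'$ of the path differ in coordinate $k$, then $T_zg$ and $T_{z'}g$ agree at both points, and their slopes in any other direction $j$ differ by $\pm D_{jk}g(z)$. Summing over at most $m$ steps gives $\|\Delta g\|\le em^2\kappa(g)$. This proves Eq. 10.

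### Any number of parents

Let $G$ be a sum of terms $\phi(\lambda_l)$ with admissible $\lambda_l$. Suppose that $G$ is within $\epsilon$ of an affine function $\alpha$ on the ball of radius 2 around $x$, and within $\epsilon$ of an affine function $\alpha+L$ on the ball around $y$, where $128m^4\epsilon<1$. Then $\kappa(G)\le4m^2\epsilon$ and $\|\Delta G-L\|\le4m\epsilon$. The curvatures of the terms are non-negative and add up to $\kappa(G)$, so Eq. 10 applies to each of them. Summing gives

$$\Big\|L-\sum_l\lambda_l^*\Big\|\le260m^5\epsilon,\qquad\text{and}\qquad\lambda_l^*(x)\le\log(128m^4\epsilon)\ \text{ if }\lambda_l\text{ switches}. \tag{11}$$

The number of terms does not appear in these bounds.

### Finding a parent for each child

The condition on the margin implies $3120\,m^5n\le(5mn)^5\le e^{a/4}$. With $\epsilon=2ne^{-a}$, this gives

$$260m^5\epsilon\le1/6,\qquad \log(128m^4\epsilon)\le-3a/4-1. \tag{12}$$

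Take $x=x^i$ and $y=y^i$, and let $G$ be the sum over all $M$ parents. On the two balls, $G$ is within $\eta+ne^{-a}\le\epsilon$ of $\sum_h\max(\ell_h,0)$ plus a fixed affine function. So Eq. 11 holds with $L$ equal to whichever of $\pm\ell_i$ is negative at $x^i$.

The value $L(x^i)$ lies in $[-3a/2,-a]$, and $\sum_l\lambda_l^*(x^i)$ is within $1/6$ of it. At least one parent must therefore switch. Two cannot, because the sum would then be at most $-3a/2-2$. Call the unique switching parent $\lambda_i$, and choose its sign so that $\|\lambda_i-\ell_i\|\le1/6$. It has the same sign as $\ell_i$ at all the patterns $x^h,y^h$, so different children are assigned different parents.

### Removing the error

Let $\delta=\max_i\|\lambda_i-\ell_i\|\le1/6$, and now let $G$ be the sum over the unassigned parents. None of them switches between any pair $x^i,y^i$. Up to an affine function and an error of at most $\eta$,

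$$G=\sum_{h=1}^n\big[\phi(\ell_h)-\phi(\lambda_h)\big].$$

On each ball, the $h$th bracket is $\ell_h-\lambda_h$ if $\ell_h>0$ and $0$ if $\ell_h<0$, with an error of $|\phi(-|\ell_h|)-\phi(-|\lambda_h|)|\le e^{1-a}\delta$. So Eq. 11 applies with $L=\pm(\ell_i-\lambda_i)$ and with $\epsilon$ replaced by $ne^{1-a}\delta+\eta$, which is at most $2ne^{-a}$. Maximizing over $i$ and using Eq. 12,

$$\delta\le260m^5\big(ne^{1-a}\delta+\eta\big)\le\delta/2+260m^5\eta. \tag{13}$$

This proves Eq. 5. If $\eta=0$, then $\delta=0$, so $G$ is affine and $\kappa(G)=0$. By Eq. 9, no unassigned parent has nonzero coefficients on both members of a linked pair. In either kind of net, this means that it does not have two nonzero coefficients. ∎

## B Checking separation

In each example the hypotheses are symmetric in rows and columns, so it is enough to treat the rows.

### Replicated nets with fixed weights

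Since the row $w_i$ has both signs, the hyperplane $w_i\cdot p=0$ meets the open unit cube. No other row is proportional to $w_i$, so we can choose $p$ in this intersection with $w_h\cdot p\ne0$ for all $h\ne i$. Turn on $\lfloor rp_j\rfloor$ units in group $j$. As $r\to\infty$, $\ell_i$ stays bounded and every other $|\ell_h|$ grows in proportion to $r$.

Turning on $O(\sqrt r)$ more units in a group with a negative weight in $w_i$ gives a pattern $x^i$ with $\ell_i(x^i)=-\frac54\sqrt r+O(1)$. Using a group with a positive weight instead gives $y^i$ with $\ell_i(y^i)=\frac54\sqrt r+O(1)$. The other inputs change by only $O(\sqrt r)$. So the inputs are separated with margin $a=\sqrt r$ when $r$ is large.

### Random nets

Take $a=ns/25\ge44\log n$. Since $m\le2n$, this exceeds $20\log(5mn)$ for large $n$. We will use $O(n^2)$ patterns, each determined by a single row of $W$. By Hoeffding's inequality and a union bound, all the estimates below hold to within $o(ns)$ with probability tending to 1.

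For weights in $[0,s]$, let $y^i$ turn on the units with $w_{ij}>0.6s$. Then $\ell_i(y^i)\approx0.07ns$ and $\ell_h(y^i)\approx-0.05ns$ for $h\ne i$. For weights in $[-s,s]$, let $y^i$ turn on both units of every group with $w_{ij}>0$. Then $\ell_i(y^i)\approx ns/4$ and $\ell_h(y^i)\approx-ns/4$.

In both cases, obtain $x^i$ by turning off the active units in a fixed order until $\ell_i$ first falls below $-5a/4$. This must happen, because $\ell_i=-ns/4$ when all units are off. In the first case the other inputs can only decrease, and in the second they remain approximately $-ns/4$. Changing one unit changes any input by at most $s=o(a)$, so all three properties hold.

## C Graded units

### Proof of Lemma 2

Let $F$ be the left side of Eq. 3, and choose distinct $j,j'\in C$ with $d_jd_{j'}\ne0$. By Eq. 3, the alternating sum of $F$ over the corners of a rectangle in coordinates $j,j'$ vanishes for almost every rectangle. By continuity it vanishes whenever all the coordinates lie in the supports of their units.

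An analytic function on the real line that vanishes on a bounded infinite set is identically zero. Applying this one variable at a time, the alternating sum vanishes for all real values of the coordinates in $C$. Hence $\partial_j\partial_{j'}F=0$ on $\mathbb R^C$.

For each nonzero weight vector on $C$ that occurs in $F$ and is not proportional to $d$, differentiate this identity along a vector that is orthogonal to it but not to $d$. All terms outside $G_d$ disappear, leaving a nonzero multiple of a higher derivative of $G_d$. So $G_d$ is a polynomial. Its first derivative is bounded, so it is affine. ∎

### The core of a harmonium

Apply the two simplifications of section 4, to either layer, until neither is possible. Each remaining unit is a linear function of one of the original layers. We claim that the result, which we call the *core*, is unique up to the order and scale of its units.

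Every step reduces the number of units. By the lemma of Newman (1942), it is therefore enough to show that the results of any two single steps can be simplified to a common result.

Two drops commute. Two merges of disjoint pairs commute, even when the pairs are in opposite layers, because deleting one of two proportional columns leaves nonzero proportional rows nonzero and in the same ratio. Two merges that share a unit can both be continued to the merge of all three units.

It remains to compare a drop with a merge. If the dropped unit belongs to the pair, both members have exactly one connection, and both steps can be continued by dropping what is left of the pair. Otherwise the dropped unit is not connected to the pair, since a unit connected to one member is connected to both. The two steps then commute.

### Constructing the variables in Theorem 3

The net is infinite by Theorem 2. We construct the $S_k$ so that $(S_{k-1},S_k)$ is the core of $(X_{k-1},X_k)$, apart from additive constants. This holds for $k=1$ because $W_0$ is irreducible. Suppose it holds for some $k$.

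Simplify the layers on either side of $X_k$ as far as possible, leaving $X_k$ alone, and call the results $\tilde X_{k-1}$ and $\tilde X_{k+1}$. Apply Lemma 2 with $C$ equal to the whole of layer $k$. Since all units are graded, the same directions occur in $\tilde X_{k-1}$ and $\tilde X_{k+1}$. When the two merged units for a direction are scaled to have the same weight vector, their measures agree up to a translation and a constant factor. So, after a translation, $(\tilde X_{k+1},X_k)$ has the same distribution as $(\tilde X_{k-1},X_k)$.

By uniqueness of the core, some further sequence of simplifications, followed by reordering, rescaling and translation, takes $(\tilde X_{k-1},X_k)$ to $(S_{k-1},S_k)$. Apply the same operations to $(\tilde X_{k+1},X_k)$. They give the same function $S_k$ of $X_k$, together with an affine function $S_{k+1}$ of $X_{k+1}$, and these form the core of $(X_k,X_{k+1})$. By construction, $S_{k-1}$ and $S_{k+1}$ have the same conditional distribution given $X_k$. They are conditionally independent by the Markov property. ∎
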